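\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\tod}{\stackrel{\mathrm{d}}{\to}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cl}{\mathcal{L}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Zero variance self-normalized importance sampling\\ from shifted copies of one density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-normalized importance sampling can approach zero variance with two
samplers, if the ratio of their normalizing constants is known. For
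shifted copies of one density that ratio is one, whatever the density may
be. This paper asks whether such samplers are enough to approach zero
variance, and how many it takes. For log-concave samplers on $\real^d$
the number is of order $d^2$. At most $d^2+4d+1$ shifts are needed for
any problem in which log-concave samplers can give a finite variance.
With $d^2/2-5d$ shifts there is a positive lower bound on the variance,
already for a Gaussian target and a polynomial integrand. That bound is
uniform over the density, the shifts, the sample allocation and the
estimating equation. The dependence on $d$ disappears if affine copies
are allowed. Under a Gaussian tail condition, three affine copies of one
log-concave density suffice in every dimension, while two affine copies
of an arbitrary density do not.
\end{abstract}

\section{Introduction}

Self-normalized importance sampling (SNIS) estimates $\mu_0=\e_p(f(x))$
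when the density $p$ on $\real^d$ is available only in an unnormalized
form $p_u$. Its sampler may be unnormalized too. The price of that
convenience is that the asymptotic variance is at least
$(\e_p|f(x)-\mu_0|)^2$ for every sampler \citep{hest}.

\cite{owen} removes this lower bound. His EE-SNIS estimator solves an
estimating equation that uses two samplers, aimed at $(f-\mu_0)_+p$ and
$(f-\mu_0)_-p$. It needs one piece of information that SNIS does not,
namely the ratio of the two samplers' normalizing constants. That ratio
can be as hard to get as $\mu_0$. For the samplers $(f-\mu)_\pm p_u$ built
from a trial value $\mu$, it is $\e_p(f-\mu)_+/\e_p(f-\mu)_-$, and knowing
it tells us on which side of $\mu$ the answer lies.

Owen remarks that the ratio is free for two Gaussians that share a
covariance matrix. The same is true of shifted copies $q_u(x-h_j)$ of any
unnormalized density $q_u$. An adaptive method restricted to such samplers
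could change the shape $q_u$ at will and never have to integrate it.
Log-concave shapes are natural here, because they can be sampled in
polynomial time without being normalized \citep{lova}. This raises a
question. Can zero variance be approached using only shifted copies of one
log-concave density, and if so, with how many copies?

It is not obvious that any fixed number will do. A feature put into the
shape for the benefit of one sampler also appears in all the others. We
show that a fixed number does suffice, and that the least such number
$m^*(d)$ satisfies
\begin{align}\label{eq:main}
\frac{d^2}2-5d<m^*(d)\le d^2+4d+1.
\end{align}
The upper bound does not depend on the accuracy wanted. The target $p$
may be multimodal, and neither $p$ nor $f$ has to be continuous.

The construction explains the exponent. We place a small perturbation on
top of a broad density of width $R$, and arrange for a finite difference
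of the perturbation to reproduce $(f-\mu_0)p$. The broad density occupies
a volume of order $R^d$, and a difference of order $s$ suppresses it by a
factor $R^{-s}$. So $s$ must exceed $d$, and taking such differences in
$d$ directions uses about $d^2$ points. Most of our work goes into showing
that no other arrangement saves more than a factor of about two.

Section~\ref{sec:notation} describes a class of estimating equations that
includes EE-SNIS and gives the best variance within it.
Section~\ref{sec:shifts} proves~\eqref{eq:main}.
Section~\ref{sec:affine} turns to affine copies, for which the ratios are
explicit determinants and the answer is exactly three.
Section~\ref{sec:other} compares these results to earlier work, and
Section~\ref{sec:conc} has conclusions and the questions that remain.

\section{Notation}\label{sec:notation}

We write $p=p_u/c_p$, assume that $\e_p|f(x)|<\infty$, and put
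$$g(x)=(f(x)-\mu_0)p(x),\qquad\text{so that}\quad\int g(x)\rd x=0.$$
The $\dnorm(0,\Sigma)$ density is $\varphi_\Sigma$, and
$\varphi=\varphi_I$. The Fourier transform of a function, and likewise of
a measure, is $\hat u(\xi)=\int e^{-\im\xi^\tran x}u(x)\rd x$. For a
positive density $q_0$ we let $\|u\|_{q_0}^2=\int u^2/q_0$. Multi-indices
are denoted by $\nu$, and $C$ is a finite constant that may change from
line to line.

\subsection{Estimating equations with several samplers}

Let $q_j=q_{uj}/c_q$ for $j=1,\dots,m$ be densities with a common unknown
normalizing constant $c_q$. We draw $n_j=\alpha_jn$ points
$x_{ij}\sim q_j$, all independently, where $\alpha_j>0$ and
$\sum_j\alpha_j=1$. Put $q_\alpha=\sum_j\alpha_jq_j$ and
$q_{u\alpha}=c_qq_\alpha$.

Split the integrand among the samplers as
$(f(x)-\mu)p_u(x)=\sum_j\psi_j(x;\mu)$, with integrable $\psi_j$ that
vanish where $q_j$ does. The estimate of $\mu_0$ is a zero of
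\begin{align}\label{eq:ee}
\Psi_n(\mu)=\sum_{j=1}^m\frac1{n_j}\sum_{i=1}^{n_j}
\frac{\psi_j(x_{ij};\mu)}{q_{uj}(x_{ij})}.
\end{align}
SNIS is the case $m=1$. EE-SNIS has $\psi_1=(f-\mu)_+p_u$ and
$\psi_2=-(f-\mu)_-p_u$. The TABI estimator of \cite{rain} has
$\psi_1=f_+p_u$, $\psi_2=-f_-p_u$ and $\psi_3=-\mu p_u$. Self-normalized
multiple importance sampling, with any weighting rule, is also of this
form.

Because $\e(\Psi_n(\mu))=(c_p/c_q)(\mu_0-\mu)$, the linear approximation
to the estimate is $\mu_0+(c_q/c_p)\Psi_n(\mu_0)$. Its variance is
$\sigma^2/n$, where
\begin{align}\label{eq:sigma}
\sigma^2=\sum_{j=1}^m\frac1{\alpha_j}\int\frac{(g_j-\beta_jq_j)^2}{q_j},
\qquad g_j=\frac{\psi_j(\cdot\,;\mu_0)}{c_p},\qquad\beta_j=\int g_j,
\end{align}
with $0/0=0$. As in \cite{owen}, approaching zero variance means making
this asymptotic variance arbitrarily small.

\subsection{The best estimating equation}

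For given samplers and allocations, define
\begin{align}\label{eq:V}
V=\inf_{\beta_1+\dots+\beta_m=0}\ \int\frac{(g-\sum_j\beta_jq_j)^2}{q_\alpha}.
\end{align}
This variance is attained by regression. Let $\omega=p_u/q_{u\alpha}$, and
let the vector $z$ hold a maximal linearly independent set of the bounded
functions $(q_{uj}-q_{u1})/q_{u\alpha}$. With a bar denoting the average
over all $n$ points, put
\begin{align}\label{eq:reg}
\tilde\mu=\frac{\overline{f\omega}}{\overline\omega},\qquad
\hat b=\bigl(\overline{zz^\tran}\bigr)^{-1}\,\overline{z(f-\tilde\mu)\omega},\qquad
\hat\mu=\frac{\overline{f\omega}-\hat b^\tran\overline z}{\overline\omega}.
\end{align}
No normalizing constant appears in~\eqref{eq:reg}. If we write
$\hat b^\tran z=\sum_kb_kq_{uk}/q_{u\alpha}$ with $\sum_kb_k=0$, then
$\hat\mu$ is the zero of~\eqref{eq:ee} for
$\psi_j=\alpha_jq_{uj}((f-\mu)\omega-\hat b^\tran z)+b_jq_{uj}$.

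The next result is the self-normalized form of facts known from
\cite{owzh}, \cite{tan} and \cite{kond}. We include its short proof.

\begin{proposition}\label{prop:best}
Every estimating equation~\eqref{eq:ee} has
\begin{align}\label{eq:chain}
\sigma^2\ge V\ge\inf_{\beta_1+\dots+\beta_m=0}\Bigl\|g-\sum_j\beta_jq_j\Bigr\|_1^2.
\end{align}
If $V<\infty$ and $q_\alpha>0$ wherever $p>0$, then the
estimate~\eqref{eq:reg} satisfies $\sqrt n(\hat\mu-\mu_0)\tod\dnorm(0,V)$.
\end{proposition}
\begin{proof}
The $\beta_j$ in~\eqref{eq:sigma} sum to zero. With $a_j=g_j-\beta_jq_j$,
the Cauchy--Schwarz inequality gives
$(\sum_ja_j)^2/q_\alpha\le\sum_ja_j^2/(\alpha_jq_j)$. Integrating yields
$\sigma^2\ge V$. The second inequality is Cauchy--Schwarz again, using
$\int q_\alpha=1$.

Let $r=g-\sum_j\beta_jq_j$ be the optimal residual in~\eqref{eq:V} and let
$\kappa=c_p/c_q$. By the law of large numbers $\overline\omega\to\kappa$,
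$\tilde\mu\to\mu_0$ and $\hat b\to b_*$, where
$(f-\mu_0)\omega-b_*^\tran z=\kappa r/q_\alpha$. Also
$\e(\overline z)=0$ and $\overline z=O_p(n^{-1/2})$. Therefore
$$\hat\mu-\mu_0=(\kappa/\overline\omega)\,\overline{r/q_\alpha}+o_p(n^{-1/2}).$$
The normal equations say that $\e_{q_j}(r/q_\alpha)$ is the same for all
$j$. The $\alpha$-weighted average of these means is $\int r=0$, so each
is zero. The central limit theorem now gives
$\sqrt n\,\overline{r/q_\alpha}\tod\dnorm(0,V)$.
\end{proof}

\subsection{The number of shifts}

Since $|\sum_j\beta_jq_j|\le Cq_\alpha$, we have $V<\infty$ if and only if
$\int g^2/q_\alpha<\infty$. Every log-concave density is bounded by
$Ce^{-\eta\|x\|}$ for some $\eta>0$. So finitely many log-concave
samplers, of any shapes, can give a finite variance only when
\begin{align}\label{eq:tail}
\int g(x)^2e^{\eta\|x\|}\rd x<\infty\quad\text{for some }\eta>0.
\end{align}
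We define $m^*(d)$ to be the least $m$ with the following property. For
every $f$ and $p$ on $\real^d$ satisfying~\eqref{eq:tail}, the infimum of
$V$ is zero, taken over allocations and over samplers $q_j=q(\cdot-h_j)$
with $q$ log-concave and $h_1,\dots,h_m\in\real^d$.

Our lower bounds all apply to the example
\begin{align}\label{eq:example}
p=\varphi,\qquad f=\frac{\Delta^{d+1}\varphi}{\varphi},
\end{align}
where $\Delta$ is the Laplacian. This $f$ is a polynomial with leading
term $\|x\|^{2d+2}$. It has $\mu_0=0$ and $g=\Delta^{d+1}\varphi$, so that
$|\hat g(\xi)|=\|\xi\|^{2d+2}e^{-\|\xi\|^2/2}$, and $\int ug=0$ for all
polynomials $u$ of degree at most $2d+1$.

\section{Properties of shifted samplers}\label{sec:shifts}

Let $\cb_m$ be the set of real signed measures on $\real^d$ that are
supported on at most $m$ points. For shifted samplers,
$\sum_j\beta_jq_j=\beta*q$, where $\beta\in\cb_m$ has mass $\beta_j$ at
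$h_j$. By Proposition~\ref{prop:best}, our task is to decide when
$\beta*q$ can approximate $g$.

\subsection{A sufficient number of shifts}

Let $s$ be the smallest even integer larger than $d+2$, and let
$e_1,\dots,e_d$ be the coordinate vectors. We use the shifts
\begin{align}\label{eq:stencil}
\{k\delta e_i\mid 1\le i\le d,\ k\in\mathbb{Z},\ |k|\le s/2\}.
\end{align}
There are $m=ds+1\le d^2+4d+1$ of them.

\begin{theorem}\label{thm:upper}
If~\eqref{eq:tail} holds, then for every $\epsilon>0$ there are a positive
log-concave density $q$ and a $\delta>0$ such that the
shifts~\eqref{eq:stencil} of $q$, with $\alpha_j=1/m$, have $V<\epsilon$.
\end{theorem}
\begin{proof}
Dilating $g$ and all the samplers together does not change $V$. So we may
replace $g$ by $g_R(x)=R^dg(Rx)$ for any $R>0$.

The operator $D=(-1)^{s/2}\sum_i\partial_i^s$ has symbol
$\Lambda(\xi)=\sum_i\xi_i^s$. Define $G$ by $\hat G=1/(1+\Lambda)$. For
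real $\xi$ and $\zeta$ with $\|\zeta\|\le1$ we have
$|\Lambda(\xi+\im\zeta)-\Lambda(\xi)|\le C\|\zeta\|(1+\Lambda(\xi))$.
Hence there is $b>0$ with
\begin{align}\label{eq:strip}
|1+\Lambda(\xi+\im\zeta)|\ge\tfrac12(1+\Lambda(\xi))
\quad\text{whenever }\|\zeta\|\le b.
\end{align}
Because $s>d+2$, the function $(1+\|\xi\|^2)/(1+\Lambda(\xi))$ is
integrable, and so $G\in C^2$. Moving the contour of the inversion
integral by $\im bx/\|x\|$ gives $|\partial^\nu G(x)|\le Ce^{-b\|x\|}$ for
$|\nu|\le2$.

Let $\|u\|_*=\max_{|\nu|\le2}\sup_xe^{b\|x\|/2}|\partial^\nu u(x)|$. Then
$\|G(\cdot-y)-G\|_*$ is at most $Ce^{b\|y\|/2}$, and it tends to zero as
$y\to0$. Put $v_R=G*g_R$, so that $Dv_R=g_R-v_R$ and $\int v_R=0$. Since
$\int g=0$,
$$v_R(x)=\int\bigl(G(x-y/R)-G(x)\bigr)g(y)\rd y.$$
By~\eqref{eq:tail} and Cauchy--Schwarz,
$\int|g(y)|e^{\eta\|y\|/4}\rd y<\infty$. Dominated convergence then gives
$\|v_R\|_*\to0$ as $R\to\infty$.

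Now let $a=b/4$, $\langle x\rangle=(1+\|x\|^2)^{1/2}$, and let $q_0$ be the
density proportional to $e^{-a\langle x\rangle}$. It satisfies
$-\nabla^2\log q_0\succeq a\langle x\rangle^{-3}I$. Every derivative of
$q_0$ is $O(q_0)$ and every derivative of $1/q_0$ is $O(1/q_0)$. For
$K>0$, set
$$q=q_0+Kv_R.$$
The function $\rho=Kv_R/q_0$ and its derivatives up to order two are
bounded by $CK\|v_R\|_*e^{-b\|x\|/4}$. For fixed $K$ and large $R$ it
follows that $|\rho|\le1/2$ and
$\|\nabla^2\log(1+\rho)\|\le a\langle x\rangle^{-3}$ everywhere. Then $q$
is a log-concave density with $q\ge q_0/2$. Moreover
\begin{align}\label{eq:resid}
\|g_R-Dq/K\|_{q_0}=\|v_R-Dq_0/K\|_{q_0}\le C\|v_R\|_*+C/K,
\end{align}
with $C$ independent of $K$ and $R$.

It remains to replace $D$ by a difference operator. Take $R\ge2a/\eta$
and $\|\zeta\|=a$. Then $e^{\zeta^\tran x}g_R\in L^2$, and the Fourier
transform of $e^{\zeta^\tran x}v_R$ is that of $e^{\zeta^\tran x}g_R$
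divided by $1+\Lambda(\xi+\im\zeta)$. By~\eqref{eq:strip},
$e^{\zeta^\tran x}v_R$ has $s$ weak derivatives in $L^2$, and so
$e^{\zeta^\tran x}\partial_i^sv_R\in L^2$. Finitely many such $\zeta$ give
$e^{a\|x\|}\le\sum_\zeta e^{2\zeta^\tran x}$. Therefore
$\|\partial_i^sq\|_{q_0}<\infty$. Let
$$D_\delta q(x)=(-1)^{s/2}\sum_{i=1}^d\delta^{-s}\sum_{k=0}^s(-1)^k\binom sk
q\bigl(x+(k-s/2)\delta e_i\bigr).$$
The $i$th difference quotient here is an average of translates of
$\partial_i^sq$ through distances of at most $s\delta/2$. Translation is
continuous in $\|\cdot\|_{q_0}$ because $\log q_0$ is Lipschitz. Hence
$\|D_\delta q-Dq\|_{q_0}\to0$ as $\delta\to0$.

The function $D_\delta q/K$ is a combination of the
shifts~\eqref{eq:stencil} of $q$, with coefficients that sum to zero. Also
$q_\alpha\ge q/m\ge q_0/(2m)$. So $V\le2m\|g_R-D_\delta q/K\|_{q_0}^2$.
By~\eqref{eq:resid} this is below $\epsilon$ if we take $K$ large, then
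$R$ large, and then $\delta$ small.
\end{proof}

\subsection{Polynomials with few derivatives}

When shifts merge, convolution with $\beta$ becomes a differential
operator, as it just did. We will see that the symbol of that operator has
at most $m$ linearly independent derivatives. Here we show that such a
polynomial has low degree in a weighted sense. For the rest of
Section~\ref{sec:shifts} we assume that
\begin{align}\label{eq:few}
d\ge9\quad\text{and}\quad m\le2+\frac{(d-2)(d-8)}2.
\end{align}
The proof uses the Dyson transform from additive number theory, in a
linear form like those of \cite{hou} and \cite{beck}.

\begin{proposition}\label{prop:weights}
Let $P$ be a polynomial on $\real^d$ with values in a finite dimensional
real vector space. Suppose that $P$ and its partial derivatives of all
orders span a space of dimension at most $m$, where~\eqref{eq:few} holds.
Then there are linear coordinates $\xi_1,\dots,\xi_d$ and positive weights
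$w_1,\dots,w_d$ with $\sum_iw_i>1$, such that every monomial $\xi^\nu$
occurring in $P$ has weight $w^\tran\nu\le1$.
\end{proposition}
\begin{proof}
Let $\theta=2/d$. Call a choice of coordinates and of $w\in(0,\theta]^d$
feasible if all monomials of $P$ have weight at most one. Small weights
are feasible. Only finitely many sets of monomials arise as the
coordinates vary, so some feasible choice maximizes $\sum_i\log w_i$. Fix
it, with $w_1\le\dots\le w_d$. We will show that
\begin{align}\label{eq:claim}
k\le4+\frac{(m-2)w_k}{1-\theta}\quad\text{whenever }w_k<\theta.
\end{align}

Fix such a $k$. Let $P^*$ be the part of $P$ with weight exactly one. It is
nonzero, since otherwise $w_k$ could be increased. Let $M$ be the span of
$P^*$ and its derivatives. We have
$t^{-1}P(t^{w_1}\xi_1,\dots,t^{w_d}\xi_d)\to P^*$ as $t\to\infty$, and rank
cannot increase in a limit, so $\dim M\le m$. The space $M$ is graded by
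weight, and its parts of weight $0$ and $1$ are nonzero. Write $M_{\ge u}$
for the sum of its parts of weight at least $u$.

Let $\ell=\lceil1/w_k\rceil-1\ge(1-\theta)/w_k$. The intervals
$[1-jw_k,1-(j-1)w_k)$ for $j=1,\dots,\ell$ are disjoint subsets of $(0,1)$.
So one of them, say $[u-w_k,u)$, satisfies
\begin{align}\label{eq:window}
\dim M_{\ge u-w_k}-\dim M_{\ge u}\le(m-2)/\ell.
\end{align}

Start from $S=M_{\ge u}$ and $W=\mathrm{span}(\partial_1,\dots,\partial_k)$,
with $\partial_i$ given weight $w_i$. Both spaces are graded, and
\begin{align}\label{eq:invariant}
S+WS\subseteq M_{\ge u-w_k},
\end{align}
where $WS$ is the span of all $yF$ with $y\in W$ and $F\in S$. If
$WS\not\subseteq S$, choose a homogeneous $F\in S$ with
$WF\not\subseteq S$, and replace $S$ and $W$ by
$$S'=S+WF,\qquad W'=\{y\in W\mid yF\in S\}.$$
These spaces are graded, and $\dim S'-\dim S=\dim W-\dim W'>0$. Because
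derivatives commute, $W'S'\subseteq W'S+W(W'F)\subseteq WS$.
So~\eqref{eq:invariant} is preserved. After finitely many steps we have
graded spaces with
\begin{align}\label{eq:final}
WS\subseteq S,\qquad M_{\ge u}\subseteq S\subseteq M_{\ge u-w_k},\qquad
\dim W\ge k-(m-2)/\ell,
\end{align}
the last by~\eqref{eq:window}. A linear change among coordinates of equal
weight affects neither feasibility nor the grading. After one, $W$ is
spanned by the $\partial_i$ with $i$ in some set $I$, and $w_i\le w_k$ for
$i\in I$.

Take any monomial $\xi^\nu$ of $P^*$ and let $\tau=\sum_{i\in I}w_i\nu_i$.
For every $\nu'\le\nu$, the derivative $\partial^{\nu'}P^*$ is nonzero and
has weight $1-w^\tran\nu'$. Apply to $P^*$, one at a time, the factors of
$\partial^\nu$ with index outside $I$. Stop when they run out or when the
next would take the weight below $u$. The result $F$ lies in $S$. Now apply
all the factors with index in $I$. By~\eqref{eq:final} we get a nonzero
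element of $S$, whose weight is at least $u-w_k>0$. Since
$\partial^\nu P^*$ has weight zero, the factors outside $I$ cannot have run
out. Hence $F$ has weight less than $u+\theta$, and so
$\tau<\theta+w_k<2\theta$.

It follows that the weights
$w_i(1+\epsilon1_{i\in I})/(1+2\theta\epsilon)$ are feasible for all small
$\epsilon>0$. Optimality gives
$|I|\log(1+\epsilon)\le d\log(1+2\theta\epsilon)$, and letting
$\epsilon\to0$ gives $\dim W=|I|\le2\theta d=4$. Together
with~\eqref{eq:final}, this proves~\eqref{eq:claim}.

By~\eqref{eq:few}, $(m-2)/(1-\theta)\le(d-8)/\theta$. So
$w_k\ge\theta c_k$ for every $k$, where $c_k$ is the point of $[0,1]$
nearest to $(k-4)/(d-8)$. We have $c_0=0$ and $c_k+c_{d-k}=1$. Therefore
$\sum_kw_k\ge\theta(d+1)/2>1$.
\end{proof}

\subsection{Measures with few atoms}

We need bounds that hold uniformly over $\cb_m$, although the atoms may
merge or separate and their masses are unrestricted. For positive definite
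$\Sigma$, let
$$N_\beta(\Sigma)=\|\beta*\varphi_\Sigma\|_1
\quad\text{and}\quad J_\beta(\Sigma)=\det(\Sigma)^{1/2}N_\beta(\Sigma).$$

We use the interpolation of \cite{kerg}, in the form given by \cite{micc}.
For smooth $u$ and any points $h_1,\dots,h_\ell\in\real^d$, the polynomial
\begin{align}\label{eq:kergin}
\Pi u(x)=\sum_{r=0}^{\ell-1}\int_{\Delta_r}
u^{(r)}(\lambda_1h_1+\dots+\lambda_{r+1}h_{r+1})[x-h_1,\dots,x-h_r]\rd\lambda
\end{align}
agrees with $u$ at $h_1,\dots,h_\ell$. Here $u^{(r)}$ is the $r$th
derivative as a multilinear form, and $\Delta_r$ is the simplex of
nonnegative $\lambda$ summing to one, with uniform measure of mass $1/r!$.

\begin{proposition}\label{prop:uniform}
Under~\eqref{eq:few} there is a constant $\Gamma=\Gamma(d,m)\ge1$ such that
for every $\beta\in\cb_m$ and every positive definite $\Sigma$,
\begin{itemize}
\item[(a)] $N_\beta(\Sigma)\le\Gamma\sup\{|\hat\beta(\xi)|\mid\xi^\tran\Sigma\xi\le1\}$, and
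\item[(b)] there is $\Sigma'\succeq\Sigma/\Gamma$ with
$\det(\Sigma')\le\det(\Sigma)/2$ and $J_\beta(\Sigma')\le J_\beta(\Sigma)/2$.
\end{itemize}
\end{proposition}
\begin{proof}
A linear change of variables reduces both claims to $\Sigma=I$. Suppose
that one of them is false. Then there are nonzero $\beta_n\in\cb_m$ for
which it fails with $\Gamma=n$. We may rescale each $\beta_n$ and pass to
subsequences.

Label the atoms, and arrange that the difference of any two either
converges or tends to infinity. This groups them into clusters $c$ of
$m_c$ atoms, with $\sum_cm_c\le m$. We can write
$\beta_n=\sum_c\beta_{nc}(\cdot-t_{nc})$, where the atoms of each
$\beta_{nc}$ converge and $\|t_{nc}-t_{nc'}\|\to\infty$ for $c\ne c'$.
The moments of degree less than $m$ of the $\beta_{nc}$ are not all zero,
by interpolation. Rescale $\beta_n$ so that the largest of them has
absolute value one, and arrange that they all converge.

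For smooth $u$ we have $\int u\rd\beta_{nc}=\int\Pi u\rd\beta_{nc}$, where
$\Pi$ interpolates at the atoms of $\beta_{nc}$. The coefficients
in~\eqref{eq:kergin} are continuous in the points. So
$\int u\rd\beta_{nc}$ converges to a limit $T_c(u)$, and for a fixed ball
$B$,
\begin{align}\label{eq:dom}
\Bigl|\int u\rd\beta_{nc}\Bigr|\le C\max_{|\nu|<m}\sup_B|\partial^\nu u|.
\end{align}
Thus $T_c$ is a distribution supported on the limiting atoms. It therefore
has the form $T_c(u)=\sum_a(P_{ca}(\partial)u)(a)$, with distinct points
$a$ and real polynomials $P_{ca}$. By our normalization, some $T_c$ is
nonzero.

The bilinear form $(u,v)\mapsto\int uv\rd\beta_{nc}$ has rank at most
$m_c$, and hence so does its limit $T_c(uv)$. Derivatives at distinct
points can be prescribed independently, so the rank of $T_c(uv)$ is the
sum over $a$ of the ranks of
$$\bigl(P_{ca}(\partial)(uv)\bigr)(a)=\sum_\nu\frac{\partial^\nu u(a)}{\nu!}\,
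\bigl((\partial^\nu P_{ca})(\partial)v\bigr)(a).$$
The rank of this last form is the dimension of the span of all
$\partial^\nu P_{ca}$. These dimensions sum to at most $m$ over $c$ and
$a$. So Proposition~\ref{prop:weights} applies to the vector $P=(P_{ca})$.

By~\eqref{eq:dom} and dominated convergence,
$\beta_{nc}*\varphi_S\to T_c*\varphi_S$ in $L^1$ for each positive definite
$S$. Because the clusters separate,
\begin{align}\label{eq:limit}
N_{\beta_n}(S)\to N(S):=\sum_c\|T_c*\varphi_S\|_1\in(0,\infty).
\end{align}
Similarly $\hat\beta_{nc}\to\hat T_c$ boundedly on the unit ball. The
Riemann--Lebesgue lemma removes the cross terms between clusters, leaving
$$\int_{\|\xi\|\le1}|\hat\beta_n|^2\to\sum_c\int_{\|\xi\|\le1}|\hat T_c|^2.$$
This limit is positive, since the $\hat T_c$ are entire and not all zero.
So (a) holds for $\beta_n$ with $\Gamma=n$ when $n$ is large.

For (b), take the coordinates $\xi_i$ and weights $w_i$ from
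Proposition~\ref{prop:weights}. Let $S_t$ be the covariance that equals
$\mathrm{diag}(t^{2w_1},\dots,t^{2w_d})$ in the dual coordinates for $x$.
In those coordinates $\|\partial^\nu\varphi_{S_t}\|_1$ is a constant times
$t^{-w^\tran\nu}$. Hence $N(S_t)=O(1/t)$ as $t\to0$, while
$\det(S_t)^{1/2}$ is a constant times $t^{w_1+\dots+w_d}=o(t)$. Fix $t$ so
small that $\det(S_t)<1/2$ and $\det(S_t)^{1/2}N(S_t)<N(I)/2$.
By~\eqref{eq:limit}, $\Sigma'=S_t$ satisfies (b) for $\beta_n$ with
$\Gamma=n$ when $n$ is large. In either case we have a contradiction.
\end{proof}

\subsection{A necessary number of shifts}

The lower bound uses log-concavity in only one way. For a density $q$ with
finite second moments, let
$$L(q)=\|q\|_\infty\det(\cov(q))^{1/2}.$$
This quantity is affine invariant. For log-concave $q$ it is at most
$2^{8d}d^{d/2}$ \citep[Theorem 5.14]{lova}. Convolution preserves
log-concavity, so the same bound holds for $L(q*\varphi)$.

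\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:few}, and suppose that
\begin{itemize}
\item[(i)] $\int\|x\|^d|g(x)|\rd x<\infty$, and $\int ug=0$ for all
polynomials $u$ of degree at most $d$, and
\item[(ii)] $\hat g$ does not vanish identically on any line through the
origin.
\end{itemize}
Then for every $L<\infty$ there is $c>0$ such that $\|g-\beta*q\|_1\ge c$
for all $\beta\in\cb_m$ and all densities $q$ with $L(q*\varphi)\le L$.
In particular, $\sigma^2$ is bounded away from zero over all estimating
equations, all allocations, and all sets of $m$ shifts of a log-concave
density.
\end{theorem}
\begin{proof}
Let $\epsilon=\|g-\beta*q\|_1$, $\tilde g=g*\varphi$ and
$\tilde q=q*\varphi$. Then $\|\tilde g-\beta*\tilde q\|_1\le\epsilon$, and
$\Sigma_*=\cov(\tilde q)\succeq I$. Let
$\rho(t)=\sup_{\|\xi\|\le t}|\hat g(\xi)|$. By (i), $\rho(t)=o(t^d)$ as
$t\to0$.

Take $0<t\le1$ and put $\Sigma_0=\Sigma_*/t^2$. If
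$\xi^\tran\Sigma_0\xi\le1$, then $\|\xi\|\le t$, and the Fourier transform
of $\tilde q$ at $\xi$ has modulus at least
$1-\xi^\tran\Sigma_*\xi/2\ge1/2$. Hence
$|\hat\beta(\xi)|\le2(\epsilon+\rho(t))$ for those $\xi$.
Proposition~\ref{prop:uniform}(a) gives
$$\|\tilde q\|_\infty J_\beta(\Sigma_0)\le2\Gamma Lt^{-d}(\epsilon+\rho(t)).$$

Starting from $\Sigma_0\succeq I$, apply Proposition~\ref{prop:uniform}(b)
until the smallest eigenvalue is at most one. This must happen, because
each step at least halves the determinant. The resulting matrix $\Sigma$
has $J_\beta(\Sigma)\le J_\beta(\Sigma_0)$, and its inverse $\Omega$ has
operator norm $1\le\|\Omega\|\le\Gamma$. Let
$u_\Omega(x)=\exp(-x^\tran\Omega x/2)$. Then $\|u_\Omega\|_\infty=1$ and
$\|\beta*u_\Omega\|_1=(2\pi)^{d/2}J_\beta(\Sigma)$. Therefore
\begin{align}\label{eq:key}
\begin{split}
\|\tilde g*u_\Omega\|_\infty
&\le\epsilon+\|\tilde q\|_\infty\|\beta*u_\Omega\|_1\\
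&\le\epsilon+2(2\pi)^{d/2}\Gamma Lt^{-d}(\epsilon+\rho(t)).
\end{split}
\end{align}

Now regard the left side as a function on the compact set of positive
semidefinite $\Omega$ with $1\le\|\Omega\|\le\Gamma$. It is a supremum of
continuous functions, so it is lower semicontinuous. For
$Z\sim\dnorm(0,\Omega)$,
$$(\tilde g*u_\Omega)(x)=\e\bigl(\hat g(Z)e^{-\|Z\|^2/2}e^{\im Z^\tran x}\bigr).$$
If this vanished for all $x$, then $\hat g$ would vanish on the range of
$\Omega$, contrary to (ii). So the left side of~\eqref{eq:key} is at least
some $c_0>0$ that depends only on $g$ and $\Gamma$.

Choose $t$ so that $2(2\pi)^{d/2}\Gamma Lt^{-d}\rho(t)\le c_0/2$. This $t$
does not depend on $q$ or $\beta$. Then~\eqref{eq:key} gives
$\epsilon\ge c_0/(2+4(2\pi)^{d/2}\Gamma Lt^{-d})$. The statement about
$\sigma^2$ follows from~\eqref{eq:chain}.
\end{proof}

Condition (i) says that $f$ is uncorrelated with polynomials of low degree.
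Condition (ii) says that $\e_p(f(x)\mid v^\tran x)$ is nonconstant for every
$v\ne0$. Example~\eqref{eq:example} satisfies both of them as well
as~\eqref{eq:tail}. Hence $m^*(d)>d^2/2-5d+10$ for $d\ge9$. The lower bound
in~\eqref{eq:main} is trivial for smaller $d$, so
Theorems~\ref{thm:upper} and~\ref{thm:lower} establish~\eqref{eq:main}.

The conclusion of Theorem~\ref{thm:lower} is stable in two respects. It
bounds an $L^1$ distance, so it persists for all problems in an $L^1$
neighborhood of $g$, whether or not their moments vanish. It also covers
many shapes that are not log-concave. If $q\le Aq_0$ for a log-concave
density $q_0$, then $\cov(q*\varphi)\preceq A\,\cov(q_0*\varphi)$ and
$L(q*\varphi)\le A^{1+d/2}L(q_0*\varphi)$. So the bound is uniform over all
shapes obtainable by rejection from a log-concave density with acceptance
probability at least $1/A$.

\section{Affine copies}\label{sec:affine}

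If $x$ has unnormalized density $q_u$ and $M$ is invertible, then $Mx+h$
has unnormalized density $q_u(M^{-1}(\cdot-h))/|\det(M)|$, with the same
normalizing constant. We call this an affine copy, and a location-scale
copy when $M$ is a positive multiple of $I$. The matrices in our
construction are triangular, so their determinants cost nothing.

We begin with a lower bound that places no restriction on the shape.

\begin{proposition}\label{prop:two}
For example~\eqref{eq:example} in any dimension, $V$ is bounded away from
zero over all pairs of affine copies of an arbitrary density. The same is
true over all sets of $d+1$ shifts of an arbitrary density.
\end{proposition}
\begin{proof}
For a nonconstant real polynomial $Q$ of degree at most two, let
$F_Q(t)=\int_{Q\le t}g$. Then $\int F_Q(t)\rd t=-\int Qg=0$. Because $g>0$
outside some ball, $\int_{|Q|>t}g>0$ for large $t$, and so $F_Q$ is not
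identically zero. Being continuous, $F_Q$ must take both signs. Its range
is unchanged when we normalize $Q$ to have $Q(0)=0$ and a coefficient
vector of length one. Those $Q$ form a compact set, on which $F_Q(t)$ is
continuous in $Q$ because level sets of $Q$ have measure zero. So there is
$c>0$ with $\sup_tF_Q(t)\ge c$ and $\inf_tF_Q(t)\le-c$ for all $Q$.

By~\eqref{eq:chain}, we get $V\ge c^2$ if there is a $Q$ such that, for
each $\beta$ summing to zero, $\sum_j\beta_j\Pr_{q_j}(Q(x)\le t)$ does not
change sign as $t$ varies.

For two affine copies, let $q_2$ be the image of $q_1$ under $T(x)=Mx+h$.
It is enough that $Q\circ T-Q$ not change sign. Take a possibly complex
$v\ne0$ with $v^\tran M=\lambda v^\tran$. If $\lambda=1$, we can take $v$
real and $Q(x)=v^\tran x$, which makes $Q\circ T-Q$ constant. Otherwise
$Q(x)=|v^\tran x-v^\tran h/(1-\lambda)|^2$ satisfies
$Q\circ T=|\lambda|^2Q$.

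For $d+1$ shifts, choose a real $v\ne0$ with
$v^\tran h_1=\dots=v^\tran h_d$ and let $Q(x)=v^\tran x$. The sum is then
$\beta_{d+1}$ times the difference between two shifts of one cumulative
distribution function, and that does not change sign.
\end{proof}

One more affine copy is enough. The reason is that a Gaussian density is
annihilated exactly by a second order operator with linear drift. We no
longer need differences of high order to suppress the broad part of the
shape.

\begin{theorem}\label{thm:affine}
Suppose that $\int g(x)^2e^{\eta\|x\|^2}\rd x<\infty$ for some $\eta>0$.
Then for every $\epsilon>0$ there are three affine copies of one positive
log-concave density which, with equal allocations, have $V<\epsilon$. The
same holds with $d+2$ location-scale copies.
\end{theorem}
\begin{proof}
For the first claim let $\ell=2$ and $v_1=-v_2=Re_1$. Let $A=I-U$, where
$Ue_i=e_{i+1}$ for $i<d$ and $Ue_d=0$. For the second claim let $\ell=d+1$,
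$U=0$ and $A=I$, and let $v_1,\dots,v_\ell$ be the vertices of a regular
simplex with center $0$ and radius $R$. In both cases $\sum_jv_j=0$. Put
$$H=\frac1\ell\sum_{j=1}^\ell v_jv_j^\tran,\qquad
\Sigma=\int_0^\infty e^{-tA}He^{-tA^\tran}\rd t.$$
Then $A\Sigma+\Sigma A^\tran=H$, and $\Sigma$ is positive definite. In the
first case this holds because the vectors
$e^{-tA}e_1=e^{-t}(1,t,\dots,t^{d-1}/(d-1)!)^\tran$ span $\real^d$. Let
$q_0=\varphi_\Sigma$. Since $\Sigma$ is proportional to $R^2$, we can fix
$R$ so that $\|g\|_{q_0}<\infty$.

Define $\cl u=\frac12\nabla\cdot(H\nabla u)+\nabla\cdot(uAx)$. The equation
for $\Sigma$ gives $\cl q_0=0$. Directional derivatives satisfy
$\cl\partial_v=\partial_v\cl-\partial_{Av}$. So $\cl$ maps the span of the
$k$th order derivatives of $q_0$ to itself, acting there as $-k$ times the
identity plus a nilpotent map. It is invertible on that span for $k\ge1$.
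By completeness of the Hermite polynomials, the sum of these spans over
$k\ge1$ is dense in $\{u\mid\|u\|_{q_0}<\infty,\ \int u=0\}$. Hence for any
$\epsilon'>0$, some polynomial multiple $u$ of $q_0$ has
$\|g-\cl u\|_{q_0}<\epsilon'$. After multiplying by a wide smooth cutoff,
we may take $u$ to be smooth with compact support instead.

For small $\kappa>0$, the density $q\propto q_0+\kappa u$ is log-concave
and at least $q_0/2$. Fix such a $\kappa$. Then $\cl u=K\cl q$ for a
constant $K$. Our $m=\ell+1$ samplers are $q$ and its images
$q_1,\dots,q_\ell$ under the maps
$$x\mapsto(I-\delta^2A)x+\delta v_j,$$
each of which has determinant $(1-\delta^2)^d$. Taylor expansion in
$\delta$ gives
$$q_j=q-\delta v_j^\tran\nabla q
+\delta^2\Bigl(\tfrac12v_j^\tran(\nabla^2q)v_j+\nabla\cdot(qAx)\Bigr)+r_j.$$
For small $\delta$ we have $|r_j|\le C\delta^3q_0^{3/4}$, because $q$ is
smooth and is proportional to $q_0$ outside a compact set. Hence
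$\|r_j\|_{q_0}=O(\delta^3)$, and
$$\frac K{\ell\delta^2}\sum_{j=1}^\ell(q_j-q)\to\cl u
\quad\text{in }\|\cdot\|_{q_0}\text{ as }\delta\to0.$$
The coefficients on the left sum to zero, and $q_\alpha\ge q_0/(2m)$. So
$V\le2m(\epsilon')^2$ for small $\delta$.
\end{proof}

\section{Other zero variance constructions}\label{sec:other}

The closest earlier results are those of \cite{rain} and \cite{owen}. They
approach zero variance with three and two samplers respectively. Each
sampler there has its own shape, and the ratios of normalizing constants
have to be supplied. Table~\ref{tab:count} sets those counts beside ours.
Proposition~\ref{prop:two} shows that in general EE-SNIS cannot approach
zero variance if it gets its ratio from a shift or an affine map, no
matter how flexible the shape is.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Samplers & Ratios of constants & Number of samplers\\
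\midrule
Unrelated (TABI) & must be supplied & $3$\\
Unrelated (EE-SNIS) & must be supplied & $2$\\
Affine copies & $1$ or $(1-\delta^2)^{\pm d}$ & exactly $3$\\
Location-scale copies & $1$ or $(1-\delta^2)^{\pm d}$ & at most $d+2$\\
Shifts, log-concave shape & $1$ & $d^2/2-5d$ to $d^2+4d+1$\\
Shifts, any shape & $1$ & $d+2$ to $d^2+4d+1$\\
\bottomrule
\end{tabular}
\caption{\label{tab:count}
Numbers of samplers with which zero variance can be approached for every
problem. Rows three and four assume the tail condition of
Theorem~\ref{thm:affine}. Rows five and six assume~\eqref{eq:tail}.}
\end{table}

Using the components of a mixture as control variates is due to
\cite{owzh}. \cite{tan} shows that the resulting variance is that of an
efficient likelihood estimator, and \cite{kond} connect it to the optimal
way of splitting an integrand among samplers. Those papers take the
samplers as given. Transformations that preserve a normalizing constant
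are the basis of the warp bridge sampling of \cite{meng}, and \cite{kong}
reduce variance through group invariance of the underlying measure. We do
not know of earlier work on how many copies of one density are needed.

The operators $D$ and $\cl$ produce functions with integral zero. That is
the idea behind the zero variance control variates of \cite{assa} and
\cite{mira}. \cite{liu} use Hermite expansions under a Gaussian reference
to build control variates, including ones for SNIS. In such methods the
residual variance is driven down by enlarging the set of control variates,
as studied by \cite{port}. Theorem~\ref{thm:affine} also rests on a Hermite
expansion, but it stores the expansion in the shape of the sampler, so
that only two control variates are fitted. Its device of adding noise in
one coordinate and letting a linear drift carry it to the others goes back
to \cite{kolm}. The choice of extremal weights in
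Proposition~\ref{prop:weights} is in the spirit of \cite{kemp}.

Our lower bounds are for independent draws combined as in~\eqref{eq:ee}.
They do not cover control variates from outside the span of the samplers,
or the coupled draws of \cite{bran}.

\section{Conclusions}\label{sec:conc}

Zero variance can be approached in SNIS by samplers whose normalizing
constants agree by symmetry. It takes on the order of $d^2$ shifts of one
log-concave density, or exactly three affine copies.

Like other zero variance results, the upper bounds are existence
statements. The good shapes depend on $\mu_0$, and the difference
coefficients become large as the variance becomes small. We have not given
an algorithm to find those shapes. What the results offer to an adaptive
method is a search space with no positive lower bound on the variance, in
which no candidate ever has to be normalized.

Two gaps remain. The bounds in~\eqref{eq:main} differ by a factor that
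tends to two. Also, for shifts of a completely unrestricted shape we have
proved only that $d+2$ are necessary. Theorem~\ref{thm:lower} shows that
any general construction with at most $d^2/2-5d$ shifts would need shapes
for which $L(q*\varphi)$ is infinite or grows without bound.

\end{document}
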